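# Cancelling Confounding Bias with Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding and selection are usually regarded as two separate threats to causal inference. An investigator who recruits the sample, however, chooses the selection mechanism and can set one bias against the other. We ask when a mechanism that looks only at a prescribed set of variables can make the unadjusted association in the sample equal the causal effect in the population. Matching achieves this by looking at the treatment, but it can sometimes be achieved before any treatment is chosen. We give a necessary and sufficient condition, testable in polynomial time, for arbitrary semi-Markovian models and arbitrary sets of treatments, outcomes and selection variables. We also characterize when the mechanism can be computed from the distribution of the selection variables alone, and when recruitment can produce a sample that is unconfounded for its own effect.

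## Introduction

An association observed in a sample can differ from a causal effect for two reasons. Treatment and outcome may share causes, and entry into the sample may depend on the variables under study. Bareinboim and Tian (2015) analyzed both at once. They attach an indicator $S$ of inclusion to the causal diagram and ask whether the effect $P_x(y)$ can be computed from $P(v|S=1)$, whatever the mechanism behind $S$ may be.

We study the same diagram with the mechanism in the investigator's hands. Can it be chosen so that the two biases cancel, leaving $P(y|x,S=1)=P_x(y)$?

| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $Z\to X\to Y$, $Z\to Y$ | none |
| (b) | $W\to Z\to X\to Y$, $W\to Y$ | none |
| (c) | $W\to Z\to X\to Y$ | $X\leftrightarrow W\leftrightarrow Y$ |
| (d) | $X\to M\to Y$ | $X\leftrightarrow Y$ |
| (e) | $X\to M_1\to M_2\to M_3\to Y$ | $X\leftrightarrow M_2$ |
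| (f) | $X\to Y$, $W\to Z\to Y$ | $X\leftrightarrow W\leftrightarrow Y$ |

*Figure 1: Diagrams used in the examples.*

In Fig. 1(b), suppose that the severity of an illness ($W$) affects the clinic that a patient attends ($Z$), and that the clinic's habits determine the treatment ($X$). If patients are enrolled with probability proportional to $1/P(z|w)$, then

$$P(x,y,S=1)\;\propto\;\sum_{w,z}P(w)P(x|z)P(y|x,w)\;=\;P_x(y)\sum_zP(x|z). \tag{1}$$

The study can now be read like a randomized trial, although the recruiter neither assigns nor sees the treatment. No enrollment rule on $Z$ offers this guarantee in Fig. 1(a). Nor does a rule on $Z$ alone or on $W$ alone in Fig. 1(b), even though each of them is a valid adjustment set.

Particular cancellations are known. Cohort matching selects on the treatment and the confounders, and the association that it induces offsets the confounding exactly (Mansournia, Hernán, and Greenland 2013; Sjölander and Greenland 2013). Identifiable effects have representations by weighting (Jung, Tian, and Bareinboim 2020; Bhattacharya, Nabi, and Shpitser 2022), but the weights may involve any variable, including the outcome. In the "napkin" graph of Fig. 1(c) the known weights involve only $W$ and $Z$ (see Guo et al. 2026), which is the closest precedent for Eq. (1).

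Complete criteria exist for the validity of specific formulas, such as adjustment (Shpitser, VanderWeele, and Robins 2010; Correa, Tian, and Bareinboim 2018) and the napkin formula (arXiv:2612.42691). To our knowledge, no earlier result decides what can be achieved by *all* mechanisms on a prescribed set of variables. Our contributions are as follows:

- For recruitment on baseline variables in Markovian models, we give a necessary and sufficient condition and the largest fraction of the population that can be kept.
- For semi-Markovian models and any set of selection variables, we give a complete algorithm and an explicit mechanism. We also determine exactly when the mechanism can be computed from the distribution of those variables.
- We characterize when recruitment can remove confounding within the sample, with or without excluding some strata altogether.

## Models, Designs, and Attainability

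We work with structural causal models (Pearl 2000) in the notation of Bareinboim and Tian (2015). The diagram $G$ is acyclic, has observed variables $V$, and represents latent common causes by bidirected edges. The sets $Pa(C)$ and $An(C)$ include $C$ itself, and $G_C$ is the subgraph induced by $C$. Observed variables have finite domains of any size, and $P(v)>0$. The treatments $T$ and outcomes $R$ are disjoint subsets of $V$. The parents of $S$ form an arbitrary set $B\subseteq V$.

**Definition 1 (Design).** *A design on $B$ is a function $s(b)=P(S=1|v)\in[0,1]$ that is not identically zero. It is inclusive if $s(b)>0$ for all $b$.*

**Definition 2 (Attainability).** *A design attains $P_t(r)$ in a model if*

$$P(t,r|S=1)=P(t|S=1)\,P_t(r)\quad\text{for all }t,r. \tag{2}$$

*The effect is attainable by selection on $B$ if every model of $G$ has a design on $B$ that attains it.*

For an inclusive design, Eq. (2) says that $P(r|t,S=1)=P_t(r)$. The design may depend on the model, and we determine later what must be known to compute it. To rule out all designs at once, we will exhibit a statistic whose bias is the same in every stratum.

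**Lemma 1.** *Suppose that $\sum_r f(t,r)P_t(r)=0$ for all $t$, and that $E[f(T,R)|b]=c\neq0$ for all $b$. Then no design on $B$ attains $P_t(r)$.*

*Proof.* Since $S$ is independent of $V$ given $B$, every design has $E[f|S=1]=c$. Eq. (2) would give $E[f|S=1]=0$. □

## Attainability in Markovian Models

Let $X$ be a proper ancestor of $Y$, and let the recruiter see all non-descendants of $X$. Write $M$ for the set of proper descendants of $X$ that lie in $An(Y)$. Two adjustment sets stand out:

$$Z=Pa(X)\setminus\{X\},\qquad W=Pa(M)\setminus(M\cup\{X\}).$$

The first consists of the direct causes of the treatment. The second is the optimal adjustment set of Henckel, Perković, and Maathuis (2022). Bareinboim and Tian observed, in their Eqs. (5) and (6), that such equivalent sets can behave differently under selection. Attainability depends on whether they overlap.

**Theorem 1.** *Let $G$ be Markovian and let $B$ be the set of non-descendants of $X$. Then $P_x(y)$ is attainable by selection on $B$ if and only if $Z\cap W=\emptyset$. In that case it is attained by*

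$$s(b)=\frac{\min_{w'}P(z|w')}{P(z|w)},\qquad\text{with}\quad P(S=1)=\sum_z\min_wP(z|w). \tag{3}$$

*No design that attains the effect in all models with the given $P(b)$ has a larger $P(S=1)$.*

*Proof.* (if) The Markov factorization gives $P(b,x,y)=P(b)P(x|z)P(y|x,w)$ and $P_x(y)=\sum_wP(w)P(y|x,w)$. Under (3),

$$P(x,y,S=1)=P_x(y)\sum_zP(x|z)\min_{w'}P(z|w'),$$

which implies (2).

(only if) Let $J\in Z\cap W$, and take a directed path of length $k$ from $J$ to $Y$ whose other nodes lie in $M$. Let all variables take values $\pm1$. Give $X$ conditional mean $J/2$, and give each node after $J$ on the path conditional mean equal to half its predecessor. The remaining variables, including $J$, are fair coins. Then $Y$ has mean zero under $do(x)$, while $E[XY|b]=2^{-k-1}$. Lemma 1 applies with $f=xy$.

(optimality) Fix $P(b)$ and values $z^0,w^0$. Let the variables outside $B$ take values $\pm1$, with $E[X|z]=\frac12 1[z=z^0]$. Each node of $W\cup(M\setminus\{Y\})$ sends an input to one chosen child in $M$. A node $W_i$ sends $1[w_i=w_i^0]$, and a node of $M$ sends its value. Give each node of $M$ conditional mean equal to half the product of its inputs, and let the other descendants of $X$ be fair coins.

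The chosen edges form a tree, so $E[Y|x,b]=\rho\,1[w=w^0]$ with $\rho=2^{-|M|}$. Eq. (2) requires $E[X(Y-\rho P(w^0))|S=1]=0$, that is,

$$P(w^0)\,P(z^0,S=1)=P(z^0,w^0,S=1).$$

The right side is at most $P(z^0,w^0)$, so $P(z^0,S=1)\le P(z^0|w^0)$. Minimize over $w^0$ and sum over $z^0$. □

The design (3) is the matching weight of Li and Greene (2013), with the causes of the treatment in place of the treatment. The fraction that it keeps is the Doeblin coefficient of the kernel $P(z|w)$. The two sets coincide in Fig. 1(a) and are disjoint in Fig. 1(b), which explains the difference between these diagrams.

## Attainability in Semi-Markovian Models

With latent variables, adjustment sets no longer settle the question. Fig. 1(c) has none, yet the effect is attainable by selection on $\{W,Z\}$. Identifiability does not settle it either. In Fig. 1(d) the effect is identifiable, but we will see that it is not attainable by selection on $\{X,M\}$.

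Only the variables in $O=T\cup R\cup B$ enter Eq. (2). From now on, $G$ denotes the latent projection of the diagram onto $O$. It has an edge $V_i\to V_j$ if the original diagram has a directed path from $V_i$ to $V_j$ with no interior node in $O$. It has an edge $V_i\leftrightarrow V_j$ if the two are joined by a collider-free path with arrowheads at both ends and no interior node in $O$. Models are still models of the original diagram.

For $C\subseteq O$ let $Q[C]=P_{o\setminus c}(c)$, so that $Q[C]\ge P(o)>0$. We use three facts from Tian and Pearl (2002):

- **(Q1)** $Q[C]$ is a function of the values of $Pa(C)$.
- **(Q2)** $Q[C]=\prod_HQ[H]$, where $H$ ranges over the c-components (bidirected-connected components) of $G_C$. Each factor is computable from $Q[C]$.
- **(Q3)** If $V_i\in C$ has no child in $C$, then $\sum_{v_i}Q[C]=Q[C\setminus\{V_i\}]$.

Let $N=O\setminus B$ be the set of treatments and outcomes that the design cannot see. Call a set $H$ *visible* if $Pa(H)\subseteq B$, and *opaque* otherwise. A design is free to divide by the factor of a visible c-component, which suggests the procedure in Fig. 2. Like the algorithm RC of Bareinboim and Tian, it alternates summation and division. RC divides by the factors that selection cannot disturb, whereas we divide by those that selection can control.

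> **Function Prune**($I$)
>
> INPUT: a set $I$ with $T\cup R\subseteq I\subseteq O$.
>
> OUTPUT: sets $C,A\subseteq O$ and a weight $\omega$.
>
> Start with $C=O$, $A=\emptyset$, $\omega=1$. Apply these steps, in any order, until neither applies.
>
> 1. If a node of $C\setminus I$ has no child in $C$, move it from $C$ to $A$.
> 2. If a c-component $H$ of $G_C$ is visible, remove it from $C$ and replace $\omega$ by $\omega/Q[H]$.

*Figure 2: Procedure that removes the parts of the model that a design can control.*

**Lemma 2.** *At every stage of Prune, $A$ is disjoint from $Pa(C)\cup I$, the weight $\omega$ is a positive function of $b$ computable from $P(b)$, and*

$$\sum_A\omega\,P(o)=Q[C]. \tag{4}$$

*Proof.* We use induction on the steps. Step 1 preserves the claims by (Q3). In step 2, $Q[H]$ is a function of $Pa(H)\subseteq B\setminus A$. It can therefore be moved inside the sum, and (Q2) gives (4) for the new $C$.

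It remains to compute $Q[H]$ from $P(b)$. Neither step removes a node of $N$, so $N\subseteq C$. Before the step, $\sum_NQ[C]=\sum_A\omega P(b)$ is computable by induction. Order $C$ topologically and let $C'$ be an initial segment. Summing further over $(C\setminus C')\cap B$ yields

$$\sum_{N\cap C'}Q[C']=Q[H\cap C']\sum_{N\cap C'}Q[C'\setminus H].$$

The last factor is the same for the segment that ends at a node of $H$ and the segment that ends just before it. Take the ratio of the expressions for these two segments and multiply over the nodes of $H$. The product telescopes to $Q[H]$. □

This telescoping follows Lemma 3 of Bareinboim and Tian. Our counterexamples draw on parity constructions (Shpitser and Pearl 2006) and on perturbations of the uniform distribution (Evans 2018).

Let every variable be a tuple of *bits* with values $\pm1$. A *monomial* is a product of bits, in which repeated bits cancel. A *check* consists of the following:

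- a bidirected-connected set $H$, its *support*;
- one bit in each node of $H$, which the check *controls*;
- a monomial, equal to the product of the controlled bits and some further bits.

Each further bit must belong to a proper parent of some node of $H$, or else belong to a node of $H$ and be *free*, meaning that no check controls it. Two checks *clash* if they control a common bit.

**Lemma 3.** *Given finitely many checks and any sufficiently small $\varepsilon>0$, there is a model in which, for all $C\subseteq O$,*

$$Q[C]=2^{-\|C\|}\sum_\Gamma\varepsilon^{|\Gamma|}m_\Gamma. \tag{5}$$

*Here $\|C\|$ is the number of bits in $C$, $\Gamma$ ranges over the clash-free sets of checks supported within $C$, and $m_\Gamma$ is the product of their monomials.*

*Proof.* Suppose first that $O=V$. For each check $\gamma$, choose a bidirected spanning tree of its support $H_\gamma$ and put a new fair latent bit on each tree edge. Let $u_{\gamma,i}$ be the product of these bits over the edges at $V_i$. Split the monomial of $\gamma$ into factors $m_{\gamma,i}$, each consisting of the controlled bit of $V_i$, free bits of $V_i$, and bits of proper parents of $V_i$.

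Free bits are fair coins. Given the parents, latent bits and free bits of $V_i$, draw its controlled bits independently, the bit $a$ with probability

$$\tfrac12\Big(1+\sum_{\gamma\text{ controls }a}\varepsilon^{1/|H_\gamma|}\,m_{\gamma,i}\,u_{\gamma,i}\Big). \tag{6}$$

For small $\varepsilon$ this is a positive distribution. Multiply over $C$, expand, and average over the latent bits. A term survives exactly when each check is chosen at both ends or at neither end of each of its tree edges, hence on all of its support or nowhere. Each bit contributes at most one check to a term. This proves (5).

If $O\ne V$, the edges of $G$ stand for paths through $V\setminus O$. Place each latent bit at the source of its path. Deliver each bit needed by a term of (6) along its own chain of extra bits, each with conditional mean half its predecessor. Averaging out a chain multiplies that term by a positive constant, which we offset by enlarging its coefficient. For small $\varepsilon$ we still have $P(v)>0$. □

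We can now state the criterion. As in Bareinboim and Tian, let $D=An(R)_{G_{O\setminus T}}$, so that $P_t(r)=\sum_{D\setminus R}Q[D]$. Number the c-components of $G_D$ so that $D_1,\dots,D_p$ are opaque and $D_{p+1},\dots,D_n$ are visible. Put

$$L=D_1\cup\dots\cup D_p,\qquad K=(Pa(L)\cup R)\setminus T,$$

and note that $L\subseteq K\subseteq D$. Run Prune($T\cup R\cup L$), and let $C_1,\dots,C_q$ be the c-components of the final graph $G_C$. All of them are opaque.

Neither step can remove a node of $L$, so each opaque $D_i$ lies in some $C_j$. It follows that any $C_j$ contained in $D$ equals an opaque $D_i$.

**Theorem 2.** *The effect $P_t(r)$ is attainable by selection on $B$ if and only if*

$$Pa(C_j)\cap K=\emptyset\quad\text{for every }C_j\not\subseteq D. \tag{7}$$

*When (7) holds, the effect is attained by the inclusive design*

$$s(b)\;\propto\;\omega\sum_{D\setminus K}Q[D\setminus L]. \tag{8}$$

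*Proof.* (if) Let $\mu$ denote the sum in (8). The set $D\setminus L$ is visible, so $\mu$ is a positive function of $B\cap(K\cup T)$, a set disjoint from $A$.

By (7), the components $C_j\not\subseteq D$ do not meet $L$. Hence $Q[C]=Q[L]\,Q[C\setminus L]$, where the first factor depends only on $K\cup T$ and the second does not depend on $K$. Lemma 2 gives

$$P(t,r,S=1)\propto\Big(\sum_{K\setminus R}\mu\,Q[L]\Big)\Big(\sum_{O\setminus(T\cup K\cup A)}Q[C\setminus L]\Big).$$

The first sum equals $\sum_{D\setminus R}Q[D]=P_t(r)$, and the second depends only on $t$. This implies (2).

(only if) Suppose that $C_1\not\subseteq D$ and $J\in Pa(C_1)\cap K$. We construct two statistics that respond identically to every design, up to scale, but differently to intervention.

*Step 1: the model.* Give each $V_h\in D$ a bit $a_h$, and each $V_h\in C\setminus L$ a bit $e_h$. Add the following distinct free bits:

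- a *tag* $\sigma_i$ in a node of $Pa(D_i)\cap N$, for each $i\le p$;
- a *tag* $\tau_j$ in a node of $Pa(C_j)\cap N$, for each $j\le q$;
- a bit $\lambda$ in $J$.

The tags can be placed because these components are opaque. Set $\sigma_i=1$ for $i>p$.

Let each node of $D\setminus R$ choose a child in $D$. For $V_h\in D$, let $\varphi_h$ be $a_h$ times the $a$-bits of the nodes that chose $V_h$.

Separately, let each node of $C\setminus(T\cup R\cup L)$ choose a child in $C$, which exists because Prune has stopped. For $V_h\in C$, let $\psi_h$ be the product of the $e$-bits of the nodes that chose $V_h$ in this second round, multiplied by $\varphi_h$ if $V_h\in L$ and by $e_h$ otherwise.

Finally, start with $\lambda_1=\lambda$ and $\lambda_j=1$ for $j>1$. If $J\notin R$, then $J\in Pa(D_i)$ for some $i\le p$. In that case choose one such $i$, and multiply $\lambda_j$ by $\lambda$ for the $C_j$ that contains $D_i$.

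Apply Lemma 3 to the checks

$$\alpha_i=\sigma_i\prod_{V_h\in D_i}\varphi_h\quad(i\le n),\qquad \beta_j=\tau_j\lambda_j\prod_{V_h\in C_j}\psi_h\quad(j\le q).$$

The check $\alpha_i$ has support $D_i$ and controls its $a$-bits. The check $\beta_j$ has support $C_j$ and controls $a_h$ on $C_j\cap L$ and $e_h$ on $C_j\setminus L$. The only clashes are between $\alpha_i$ and $\beta_j$ with $i\le p$ and $D_i\subseteq C_j$. Define

$$\chi=\prod_{i>p}\alpha_i,\qquad f_1=\chi\prod_{i\le p}\alpha_i,\qquad f_2=\chi\prod_{j\le q}\beta_j.$$

By visibility, $\chi$ is a function of $b$. In $f_1$ and $f_2$, every bit outside $T\cup R$ occurs an even number of times, so both are functions of $(t,r)$.

*Step 2: conditional means.* The checks $\alpha_i$ with $i>p$ contribute to $P(o)$ the factor $\prod_{i>p}(1+\varepsilon\alpha_i)$, which depends only on $b$. Every other check has its own tag in $N$. Given $b$, the law of $N$ is therefore the uniform law multiplied by $\sum_\Gamma\varepsilon^{|\Gamma|}m_\Gamma$, where $\Gamma$ ranges over clash-free sets of tagged checks.

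In the conditional mean of a monomial, only the set $\Gamma$ with exactly the same tags can contribute. Thus

$$E[f_1|b]=\varepsilon^p\chi,\qquad E[f_2|b]=\varepsilon^q\chi. \tag{9}$$

Call a monomial *void* if it contains the tags of two clashing checks. By the same argument, a void monomial has conditional mean zero given $b$.

*Step 3: interventional means.* For $k=1,2$, let

$$g_k(t)=\sum_rf_k(t,r)P_t(r)=\sum_Df_k\,Q[D].$$

By (5), $g_k$ is the sum, over clash-free sets $\Gamma$ supported within $D$, of $\varepsilon^{|\Gamma|}$ times the uniform average of $f_km_\Gamma$ over the bits of $D$. Each average is either zero or the monomial $f_km_\Gamma$ itself.

The map from the $a$-bits to the $\varphi_h$ is triangular, so the $\varphi_h$ are independent fair bits under this average. Each $f_k$ contains every $\varphi_h$ once. A contributing set $\Gamma$ must therefore contain exactly one check on each $D_i$, either $\alpha_i$ or a $\beta_j$ with $C_j=D_i$.

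For $f_1$, the set $\Gamma=\{\alpha_1,\dots,\alpha_n\}$ contributes $\varepsilon^n$. If some $\beta_j$ replaces $\alpha_i$, then $f_1m_\Gamma$ contains $\sigma_i\tau_j$ and is void.

For $f_2$, suppose first that $\alpha_i\in\Gamma$ for some $i\le p$, and let $C_j\supseteq D_i$. Then $\beta_j\notin\Gamma$, so $f_2m_\Gamma$ contains $\sigma_i\tau_j$ and is void. Otherwise every opaque $D_i$ equals some $C_j$ with $\beta_j\in\Gamma$, and

$$f_2m_\Gamma=\prod_{j:\,C_j\not\subseteq D}\beta_j.$$

This product contains $\lambda$ exactly once, through $\beta_1$, because any second occurrence was placed in a component inside $D$. Since $J\in D$, its average is zero. We conclude that

$$E[g_1(T)|b]=\varepsilon^n,\qquad E[g_2(T)|b]=0. \tag{10}$$

*Step 4: the statistic.* Let $f=\varepsilon^{-q}(f_2-g_2)-\varepsilon^{-p}(f_1-g_1)$. Its mean under every $P_t$ is zero. By (9) and (10), $E[f|b]=\varepsilon^{n-p}$ for all $b$, and Lemma 1 applies. □

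Prune takes at most $|O|$ steps, so (7) can be tested in polynomial time. The theorem holds for every order of the steps, so the verdict does not depend on that order. When (7) fails, all designs leave the same bias in $f$, and the effect cannot even be approached by a sequence of designs.

We turn to what the investigator must know. An attainable effect has a design computable from $P(v)$ exactly when it is identifiable. Indeed, (2) is a linear system in $s$ whose coefficients are determined by $P(v)$ and $P_t(r)$. Conversely, an inclusive design that attains the effect determines it. A recruiter, however, may know only $P(b)$.

**Theorem 3.** *There is a rule that maps $P(b)$ to a design attaining $P_t(r)$ in every model if and only if (7) holds and every visible factor $Q[D_i]$, $i>p$, is identifiable from $P(b)$.*

*Proof.* (if) By Lemma 2, the design (8) is then computable from $P(b)$.

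(only if) Condition (7) is necessary by Theorem 2. Suppose that a visible $Q[D_k]$ is not identifiable from $P(b)$. Let $G'$ be the latent projection onto $B$. Since $Pa(D_k)\subseteq B$, the factor $Q[D_k]$ has the same meaning in $G'$.

Starting with $F=B$, alternately replace $F$ by the ancestors of $D_k$ in $G'_F$ and by the c-component of $G'_F$ that contains $D_k$. By (Q2) and (Q3) in $G'$, the factor of $F$ remains identifiable from $P(b)$. The process therefore stops at a bidirected-connected set $F\supsetneq D_k$ in which every node of $F\setminus D_k$ has a child in $F$.

Let the first model have only the checks $\alpha_1,\dots,\alpha_n$ of the preceding proof, together with one new free bit in each node of $F\setminus D_k$. In the second model, replace $\alpha_k$ by a check of $G'$ with support $F$. This check also controls the new bits. Each new bit is read once by a child in $F$ and cancels, so the monomial is still $\alpha_k$. Where edges of $G'$ pass through $N$, realize them by chains of extra bits as in Lemma 3. The $a$-bits keep their original routes.

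Once the chains are averaged out, both models have the distribution proportional to $\prod_i(1+\varepsilon\alpha_i)$. They share $P(b)$ and $E[f_1|b]$, so the rule produces the same value of $E[f_1|S=1]$ in both. In the first model, $f_1$ has mean $\varepsilon^n$ under every $do(t)$.

In the second model, some edge of the spanning tree of $F$ joins a node $V_h\in D_k$ to $F\setminus D_k$. As $V_h$ has no parent in $N$, the corresponding path in $G$ begins with a bidirected edge from $V_h$ to a node outside $D_k$. That node is outside $D$, because $D_k$ is a c-component of $G_D$. Under $do(t)$, the latent bit on this edge can thus reach $D$ only through the mechanism of $a_h$. Averaging over it removes the nonconstant term of that mechanism. No term of $Q[D]$ then contains $\varphi_h$, so $f_1$ has mean zero under every $do(t)$.

Eq. (2) would require $E[f_1|S=1]$ to be both $\varepsilon^n$ and $0$. □

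If $B$ contains no descendant of $T\cup R$, the extra condition always holds. In that case $D\cap B$ is ancestral, so $Q[D\cap B]$ is a marginal of $P(b)$, and each visible $D_i$ is a c-component of $G_{D\cap B}$. *Whenever recruitment on baseline variables can cancel confounding, it can do so without any data on treatments or outcomes.*

We illustrate the two theorems with Fig. 1.

- In (c) with $B=\{W,Z\}$, we have $D=L=K=\{Y\}$. Prune divides out $Z$ and then sums out $W$, leaving the components $\{X\}$ and $\{Y\}$. Condition (7) holds, and (8) gives the known napkin weight $1/P(z|w)$.
- In (d) with $B=\{X,M\}$, the component $\{X,Y\}$ survives and meets $K$. The effect is not attainable.
- In (e) with $B=\{M_1,M_2,M_3\}$, we have $L=\{M_1,Y\}$. Prune divides out $M_3$ and sums out $M_2$. Selection on the mediators alone attains the effect, with $s\propto P_{m_1}(m_3)/P(m_3|m_2)$. No rule based on $P(b)$ does so, since $Q[\{M_2\}]$ is not identifiable without $X$.

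## Unconfounded Samples

A randomized trial estimates the effect among its participants, who need not represent the population. It is natural to hold recruitment to the same standard. Let $X$ be a proper ancestor of $Y$, and let $B$ contain no descendant of $X$. We say that a design *deconfounds the sample* if

$$P(y|x,S=1)=P_x(y|S=1)\quad\text{for all }x,y. \tag{11}$$

Both sides now depend on the design, and excluding strata makes a difference.

Run Prune($\{X,Y\}$). In the projection, $Y$ has no children and is the only child of $X$. Every remaining c-component is opaque, so it contains $X$ or $Y$. Let $C_X$ and $C_Y$ be the components that contain them.

**Theorem 4.** *(i) Every model has a design that deconfounds the sample if and only if $C_X\ne C_Y$. (ii) Every model has an inclusive such design if and only if $C_X\ne C_Y$ and $Pa(C_X)\cap Pa(C_Y)=\{X\}$. Both statements also hold when $X$ and $Y$ are required to be binary.*

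*Proof.* (if) Each step of Prune remains valid when $X$ is deleted from the current set $C$. The induction for (4) therefore gives both

$$\sum_A\omega\,P(b,x,y)=Q[C_X]\,Q[C_Y],\qquad \sum_A\omega\,P_x(b,y)=Q[C_X\setminus\{X\}]\,Q[C_Y].$$

The first factor on each right side does not depend on $y$.

For (i), take $s$ proportional to $\omega$ times the indicator of one value of $B\setminus A$. As functions of $y$, both sides of (11) are then proportional to $Q[C_Y]$ at that value.

For (ii), take $s\propto\omega$. The two factors share no variable of $B$, so the sums over $B\setminus A$ factorize. Both sides of (11) are proportional to $\sum_{Pa(C_Y)\cap B}Q[C_Y]$.

(only if) Give each $V_h\in C$ a bit $e_h$, with $X$ and $Y$ consisting of the single bits $x$ and $y$. Let each node of $C\cap B$ choose a child in $C$, and let $\psi_h$ be $e_h$ times the bits of the nodes that chose $V_h$. Then $\prod_{V_h\in C}\psi_h=xy$.

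If $C_X=C_Y$, this product is a single check supported on $C$. Lemma 3 gives a model with $P(o)\propto1+\varepsilon xy$ and $P_x(b,y)$ uniform. For every design, the two sides of (11) are $(1+\varepsilon xy)/2$ and $1/2$.

Now suppose that $C_X\neq C_Y$ and that $J\ne X$ lies in $Pa(C_X)\cap Pa(C_Y)$. Then $J\in B$. Add a free bit $\lambda$ to $J$, and use the two checks

$$\lambda\prod_{V_h\in C_X}\psi_h,\qquad \lambda\prod_{V_h\in C_Y}\psi_h.$$

Their product is $xy$, so they equal $x\chi$ and $y\chi$ for a single monomial $\chi(b)$. This monomial contains $\lambda$ and is not constant. Lemma 3 gives

$$P(o)\propto(1+\varepsilon x\chi)(1+\varepsilon y\chi),\qquad P_x(b,y)\propto1+\varepsilon y\chi.$$

The right side of (11) does not depend on $x$. But every inclusive design has

$$\mathrm{Cov}(X,Y|S=1)=\varepsilon^2\big(1-E[\chi|S=1]^2\big)>0,$$

so the left side does. □

Fig. 1(a) with $B=\{Z\}$ satisfies (i) but not (ii), and the design in the proof is the familiar restriction to one level of the confounder. In Fig. 1(f) with $B=\{W,Z\}$, the population effect is not attainable: there $L=\{W,Y\}$, and the component $\{X,W,Y\}$ violates (7). Condition (ii) nevertheless holds. Enrolling with probability proportional to $1/P(z|w)$ yields an unconfounded sample that is open to every member of the population.

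## Conclusions

We have characterized the diagrams in which selection can cancel confounding. Theorem 1 reduces the question for baseline recruitment in Markovian models to the disjointness of two adjustment sets, and gives the exact fraction of units that can be kept. Theorem 2 decides it for all semi-Markovian models and all sets of selection variables. Theorem 3 determines when the distribution of those variables suffices to compute the design, and Theorem 4 treats the weaker goal of an unconfounded sample.

These results concern population distributions, and we have not studied the error from estimating a design. The necessity proofs of Theorems 2 and 3 also use variables with several bits. For domains of a prescribed small size, we have shown only that their conditions are sufficient.
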